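\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\cD{\mathcal{D}}
\newcommand\cP{\mathcal{P}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\leqc{\leq_c}
\newcommand\dopt{\psi_{\mathrm{lim}}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Law}{Law}

\title{Stretched Brownian Motion: the optimal rate and an exact $L^1$ criterion for dual optimising sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu\leqc\nu$ be probabilities on $\bR^d$ with finite second moments and barycentre $m$. For irreducible pairs, Schachermayer and Siorpaes proved that the dual optimising sequences of the Martingale Benamou--Brenier problem converge in $\nu$-measure, modulo affine functions. They obtained convergence in $L^1(\nu)$ when $\mu$ has compact support in the relative interior of the convex hull of $\spt\nu$. We show that all $\nu$-integrable dual optimising sequences converge in $L^1(\nu)$ if and only if $\mu\leqc(1-\varepsilon)\nu+\varepsilon\delta_m$ for some $\varepsilon\in(0,1)$. In the compactly supported case we bound the $L^1(\nu)$ error by the square root of the duality gap, which is the optimal order. Both results come from a dimension-free inequality that holds for every pair in convex order, irreducible or not.
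\end{abstract}

\section{Introduction}

Vanilla option prices at two maturities determine two laws $\mu\leqc\nu$ of the underlying, and a calibrated model is a martingale joining them. The Bass local volatility model \cite{CoHe21} selects the martingale closest to Brownian motion. This is the Stretched Brownian Motion (SBM) of \cite{BBHK20}, the solution of the Martingale Benamou--Brenier problem.

For irreducible marginals, SBM is built from one convex function, which solves a dual minimisation problem \cite{BBST23}. Numerical schemes such as that of \cite{HJLOP} produce approximate minimisers, so one wants to know in which sense, and how fast, these approach the true one. Schachermayer and Siorpaes \cite{ScSi25} gave a qualitative answer. Here we make it quantitative, and we determine exactly when the convergence takes place in $L^1(\nu)$.

\medskip
We first fix the notation. Let $\cP_2$ be the set of probabilities on $\bR^d$ with finite second moment, and $\cP_2^x$ the subset of those with barycentre $x$. For $p\in\cP_2$, let $C_p$ be the closed convex hull of $\spt p$, and $I_p$ its relative interior, which contains the barycentre of $p$. Throughout, $\mu,\nu\in\cP_2$ are in convex order with common barycentre $m$, and $C:=C_\nu$, $I:=I_\nu$. We write $B\Subset I$ if $B$ is a compact subset of $I$. Convex functions $\psi$ are Borel and take values in $(-\infty,\infty]$; they need not be lower semicontinuous. For a finite measure $\rho$ with finite first moment we set
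\[
\|f\|_\rho:=\int|f|\,d\rho,\qquad [f]_\rho:=\inf_{a\text{ affine}}\|f-a\|_\rho .
\]

Let $Z$ have the standard Gaussian law $\gamma$, and let $M(p)\geq0$ be the supremum of $\bE\langle Y,Z\rangle$ over all couplings with $Y\sim p$. By Brenier's theorem \cite[Theorem 2.12]{Vil03}, each $p\in\cP_2$ determines a unique convex $v_p:\bR^d\to\bR$ with $v_p(0)=0$ and $\nabla v_p(Z)\sim p$, and then $M(p)=\bE\langle Z,\nabla v_p(Z)\rangle$. We denote its convex conjugate by $\psi_p:=v_p^*$.

A martingale kernel from $\mu$ to $\nu$ is a kernel $(\kappa_x)_x$ with $\kappa_x\in\cP_2^x$ for $\mu$ a.e.\ $x$ and $\int\kappa_x\,\mu(dx)=\nu$. The static form of the Martingale Benamou--Brenier problem is to maximise over these kernels:
\[
P:=\sup_{\kappa}\int M(\kappa_x)\,\mu(dx).
\]
The value $P$ is finite and the maximiser is unique \cite[Theorem 3.3]{BBST23}. It is the kernel of SBM, and we reserve the symbol $(\pi_x)_x$ for it. For $\psi$ convex and $\mu$ a.s.\ finite, the dual functional is
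\[
\cD(\psi):=\int\Big(\int\psi\,d\pi_x-\varphi^\psi(x)\Big)\mu(dx),
\qquad
\varphi^\psi(x):=\inf_{q\in\cP_2^x}\Big(\int\psi\,dq-M(q)\Big).
\]
The \emph{duality gap} $\Delta(\psi):=\cD(\psi)-P\in[0,\infty]$ does not change when an affine function is added to $\psi$. A sequence $(\psi_n)_n$ of such functions is \emph{dual optimising} if $\Delta(\psi_n)\to0$.\footnote{If $\psi\in L^1(\nu)$, every martingale kernel gives the same value of $\cD(\psi)$. Otherwise the value may depend on the kernel, as was discovered in \cite{BHP26}. We use the kernel of SBM, as do the proofs in \cite{ScSi25}. A sequence that is optimising for the supremum over all kernels, the formulation of \cite{BHP26}, is also optimising in our sense.}

The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(B)>0$, some martingale kernel satisfies $\int_A\kappa_x(B)\,\mu(dx)>0$. We use two further results of Backhoff, Beiglb\"ock, Schachermayer and Tschiderer.
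\begin{enumerate}[label=(\Alph*)]
\item There is a dual optimising sequence contained in $L^1(\nu)$ \cite[Theorem 3.3, Proposition 3.5]{BBST23}.
\item Let $(\mu,\nu)$ be irreducible. Then $\mu(I)=1$, and there is a lower semicontinuous convex function $\dopt$, unique modulo affine functions, with the following properties. It is finite on $I$, it satisfies $\Delta(\dopt)=0$, its conjugate $v$ is finite, and for some continuous $\zeta:I\to\bR^d$
\begin{equation}\label{eq:bass}
\pi_x=\Law\big(\nabla v(\zeta(x)+Z)\big)\quad\text{for $\mu$ a.e.\ }x.
\end{equation}
See \cite[Theorem 1.4]{BBST23}, and \cite[Proposition 2.1]{BHP26} for this formulation.
\end{enumerate}

In the irreducible case, call $(\psi_n)_n$ \emph{normalised} if it converges to $\dopt$ pointwise on $I$. It was shown in \cite{BBST23} that, under mild conditions, a dual optimising sequence can be made to converge to $\dopt$ on $I\cup C^c$ by adding affine functions. Since $\nu$ may charge $C\setminus I$, this leaves open the behaviour under $\nu$. By \cite[Theorem 1]{ScSi25}, $\dopt$ is $\nu$ a.s.\ finite, such a sequence converges to it in $\nu$-measure, and it converges in $L^1(\nu)$ provided $\spt\mu\Subset I$. No rate is given there, and the last hypothesis excludes Gaussian and lognormal marginals.

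The same hypothesis is called strict irreducibility in \cite{BHP26}, where it yields optimality of Bass martingales and stability of SBM. It also follows from the quantitative irreducibility condition of \cite{MaWi26}. For reducible pairs, Schachermayer and Tschiderer \cite[Theorem 1.6]{ScTs24} proved pointwise convergence away from the relative boundary of each irreducible component, for sequences with summable gaps. Stability estimates for the primal optimiser appear in \cite[Section 16]{Er26}. In classical optimal transport, quantitative coercivity of the dual problem is studied in \cite{DeMe23,LeMe24,CPP26,WaWa26}, among others.

\medskip
Our first result needs no assumption on the pair $\mu\leqc\nu$.

\begin{theorem}\label{thm:general}
Write $\psi_x:=\psi_{\pi_x}$. Every convex and $\mu$ a.s.\ finite $\psi$ satisfies
\begin{equation}\label{eq:main}
\int[\psi-\psi_x]_{\pi_x}\,\mu(dx)\leq 2\Delta(\psi)+5\sqrt{P\,\Delta(\psi)} .
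\end{equation}
If $\sum_n\Delta(\psi_n)<\infty$, then for $\mu$ a.e.\ $x$ there are affine functions $a_n^x$ such that $\psi_n-a_n^x\to\psi_x$ in $L^1(\pi_x)$, $\pi_x$ a.s., and pointwise on $I_{\pi_x}$.
\end{theorem}

For an irreducible pair the functions $\psi_x$ agree with $\dopt$ up to affine functions. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\mu\leqc\nu$ in $\cP_2$ be irreducible.
\begin{enumerate}
\item\label{it:as} The function $\dopt$ is $\nu$ a.s.\ finite, and every dual optimising sequence can be normalised by adding affine functions. A normalised dual optimising sequence $(\psi_n)_n$ converges to $\dopt$ in $\nu$-measure, and $\nu$ a.s.\ if $\sum_n\Delta(\psi_n)<\infty$.
\item\label{it:rate} Let $B\Subset I$ with $\mu(B)>0$. The measure $\nu_B:=\int_B\pi_x\,\mu(dx)$ is equivalent to $\nu$, and there is $K=K(\mu,\nu,B)<\infty$ such that
\begin{equation}\label{eq:rate}
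[\psi-\dopt]_{\nu_B}\leq K\big(\Delta(\psi)+\sqrt{\Delta(\psi)}\big)
\end{equation}
for all convex and $\mu$ a.s.\ finite $\psi$. If $\spt\mu\Subset I$, then \eqref{eq:rate} holds with $\nu$ in place of $\nu_B$, and $\Delta(\psi)<\infty$ implies $\psi\in L^1(\nu)$.
\item\label{it:iff} The following statements are equivalent, and they hold if $\spt\mu\Subset I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:H}
\mu\leqc(1-\varepsilon)\nu+\varepsilon\delta_m .
\end{equation}
\item $\dopt\in L^1(\nu)$, and every normalised dual optimising sequence contained in $L^1(\nu)$ converges to $\dopt$ in $L^1(\nu)$.
\item Every dual optimising sequence $(\psi_n)_n\subseteq L^1(\nu)$ satisfies $\sup_n[\psi_n]_\nu<\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In item \ref{it:as}, the almost sure convergence is the new part. The rest of that item is essentially due to \cite{BBST23,ScSi25}, and comes out of the same proof.

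Condition \eqref{eq:H} involves only the marginals, and for $d=1$ it can be read from option prices. Let $c_\rho(k)$ equal $\int(y-k)^+\rho(dy)$ for $k\geq m$ and $\int(k-y)^+\rho(dy)$ for $k<m$. Since $c_{\delta_m}=0$, condition \eqref{eq:H} is equivalent to
\begin{equation}\label{eq:calls}
c_\mu\leq(1-\varepsilon)c_\nu\quad\text{on }\bR .
\end{equation}
For an irreducible pair, $c_\mu$ and $c_\nu$ are continuous, vanish off $I$, and satisfy $c_\mu<c_\nu$ on $I$. So (a) holds exactly when $\limsup c_\mu/c_\nu<1$ at both ends of $I$. For Black--Scholes marginals this ratio tends to $0$.

In any dimension, let $X\sim\mu$ and suppose that $\Law(m+\lambda(X-m))\leqc\nu$ for some $\lambda>1$. Then \eqref{eq:H} holds with $\varepsilon=1-1/\lambda$, because $h(X)\leq\lambda^{-1}h(m+\lambda(X-m))+\varepsilon h(m)$ for convex $h$. This covers Gaussian marginals whose covariances differ by a positive definite matrix.

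The last statement shows in which respects the two theorems cannot be improved.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item\label{ex:rate} In \eqref{eq:main} and \eqref{eq:rate}, neither term on the right can be omitted, and the square root cannot be replaced by a higher power, whatever the constants.
\item\label{ex:fail} There is an irreducible pair on $\bR$ for which $\dopt\in L^1(\nu)$ but \textup{(a)--(c)} fail.
\item\label{ex:slow} There is an irreducible pair on $\bR^2$ satisfying \textup{(a)--(c)}, with a dual optimising sequence $(\psi_n)_n\subseteq L^1(\nu)$ such that $\Delta(\psi_n)^s=o([\psi_n-\dopt]_\nu)$ for every $s>0$.
\item\label{ex:as} Let $\mu=\delta_0$ and let $\nu$ be uniform on the unit circle in $\bR^2$. If $t_n\in(0,1]$, $t_n\to0$ and $\sum_nt_n=\infty$, there is a normalised sequence with $\Delta(\psi_n)\leq t_n$ that converges to $\dopt$ at no point of $\spt\nu$.
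\end{enumerate}
\end{proposition}

We do not know whether \eqref{eq:H} implies the square-root rate in $L^1(\nu)$ when $d=1$.

\section{Proof of Theorems \ref{thm:general} and \ref{thm:main}}

The proofs use three lemmas. Following \cite[Lemma 7]{ScSi25}, we write the duality gap as an integral of nonnegative terms. For $p\in\cP_2^x$ and convex $\psi$ with $\psi(x)<\infty$, put
\[
G_p(\psi):=\int\psi\,dp-M(p)-\varphi^\psi(x)\in[0,\infty].
\]
This is well defined, because $\psi$ has an affine minorant and the choice $q=\delta_x$ gives $\varphi^\psi(x)\leq\psi(x)$. By definition,
\begin{equation}\label{eq:split}
\Delta(\psi)=\int G_{\pi_x}(\psi)\,\mu(dx).
\end{equation}
The first lemma is the main estimate. It concerns a single measure $p$, on which no regularity is imposed.

\begin{lemma}\label{le:one}
Let $p\in\cP_2^x$. Then $\psi_p\in L^1(p)$, and for convex functions $\psi,\psi_n$ finite at $x$:
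\begin{enumerate}
\item\label{it:one1} $[\psi-\psi_p]_p\leq2G_p(\psi)+5\sqrt{M(p)G_p(\psi)}$.
\item\label{it:one2} If $\sum_nG_p(\psi_n)<\infty$, there are affine functions $a_n$ such that $\psi_n-a_n\to\psi_p$ in $L^1(p)$, $p$ a.s., and pointwise on $I_p$.
\end{enumerate}
\end{lemma}

The affine function implicit in \eqref{eq:main} depends on $x$. The second lemma shows that a single one serves for all $x$ in a compact subset of $I$. The restriction to such subsets is borrowed from \cite[Lemma 3]{ScSi25}, and the patching of local estimates is in the spirit of \cite{LeMe24}.

\begin{lemma}\label{le:glue}
Let $(\mu,\nu)$ be irreducible and $B\Subset I$ with $\mu(B)>0$. There is $K_0<\infty$ such that $[h]_{\nu_B}\leq K_0\int_B[h]_{\pi_x}\,\mu(dx)$ for every Borel function $h$.
\end{lemma}

The third lemma will be used to construct badly behaved optimising sequences.

\begin{lemma}\label{le:add}
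Let $\psi$ be convex and $\mu$ a.s.\ finite, and let $h:\bR^d\to\bR$ be convex and Lipschitz. Then $\Delta(\psi+h)\leq\Delta(\psi)+\int h\,d\nu-\int h\,d\mu$.
\end{lemma}

These lemmas are proved in Section \ref{se:lemmas}. We shall often use the following fact: a convex function $\psi$ that is finite $p$ a.s.\ is finite on $I_p$. Indeed, the convex set $\dom\psi\cap C_p$ has full measure, so its closure is $C_p$ and its relative interior is $I_p$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply item \ref{it:one1} of Lemma \ref{le:one} to $p=\pi_x$ and integrate in $x$.\footnote{The integrand in \eqref{eq:main} is measurable. By stability of Brenier maps, $p\mapsto v_p$ is continuous from the $2$-Wasserstein topology to locally uniform convergence. Hence $(x,y)\mapsto\psi_x(y)$ is Borel, and in the infimum it suffices to use affine functions with rational coefficients.} By \eqref{eq:split} and the Cauchy--Schwarz inequality,
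\[
\int\sqrt{M(\pi_x)G_{\pi_x}(\psi)}\,\mu(dx)\leq\sqrt{P\,\Delta(\psi)},
\]
which gives \eqref{eq:main}. If $\sum_n\Delta(\psi_n)<\infty$, then $\sum_nG_{\pi_x}(\psi_n)<\infty$ for $\mu$ a.e.\ $x$, and item \ref{it:one2} of Lemma \ref{le:one} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Translates of $\gamma$ are mutually equivalent. The measures in \eqref{eq:bass} are therefore equivalent to each other, and so to their mixtures $\nu$ and $\nu_B$. Moreover $v_{\pi_x}=v(\zeta(x)+\cdot)-v(\zeta(x))$. Thus, for $\mu$ a.e.\ $x$,
\begin{equation}\label{eq:same}
\pi_x\sim\nu,\qquad I_{\pi_x}=I,\qquad \psi_x=\dopt-\langle\zeta(x),\cdot\rangle+v(\zeta(x)).
\end{equation}
For convex and $\mu$ a.s.\ finite $\psi$, set $J_\psi(x):=\int\psi\,d\pi_x-\psi(x)$. This does not change when an affine function is added to $\psi$. Jensen's inequality and $\varphi^\psi\leq\psi$ give
\begin{equation}\label{eq:J}
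0\leq J_\psi(x)\leq M(\pi_x)+G_{\pi_x}(\psi)\quad\text{for $\mu$ a.e.\ }x.
\end{equation}
If $\psi\in L^1(\nu)$, then $\psi\in L^1(\mu)$ and $\int J_\psi\,d\mu=\int\psi\,d\nu-\int\psi\,d\mu$.

\medskip
\emph{We begin with item \ref{it:as}.}
Since $\psi_x\in L^1(\pi_x)$, \eqref{eq:same} shows that $\dopt$ is $\nu$ a.s.\ finite. Let $(\psi_n)_n$ be dual optimising. Discarding finitely many terms, we have $\Delta(\psi_n)<\infty$. Then $\psi_n\in L^1(\pi_x)$ for $\mu$ a.e.\ $x$, so $\psi_n$ is finite on $I$. Fix an affine basis $y_0,\dots,y_k\in I$ of $\aff C$. By adding affine functions we can arrange that
\begin{equation}\label{eq:basis}
\psi_n(y_i)\to\dopt(y_i),\qquad i=0,\dots,k.
\end{equation}
A normalised sequence satisfies \eqref{eq:basis} already.

Suppose first that $\sum_n\Delta(\psi_n)<\infty$. Choose one $x$ for which both \eqref{eq:same} and the last assertion of Theorem \ref{thm:general} hold. We obtain affine $a_n$ with $\psi_n-a_n\to\dopt$ on $I$ and $\nu$ a.s. By \eqref{eq:basis}, $a_n(y_i)\to0$ for all $i$, so $a_n\to0$ on $\aff C$. Hence $\psi_n\to\dopt$ on $I$ and $\nu$ a.s. In general, every subsequence has a further subsequence with summable gaps. So \eqref{eq:basis} implies that $\psi_n\to\dopt$ on $I$ and in $\nu$-measure.

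\medskip
\emph{We turn to item \ref{it:rate}.}
By \eqref{eq:same}, $[\psi-\dopt]_{\pi_x}=[\psi-\psi_x]_{\pi_x}$, so \eqref{eq:rate} follows from Lemma \ref{le:glue} and \eqref{eq:main}. If $\spt\mu\Subset I$, take $B=\spt\mu$, for which $\nu_B=\nu$. In this case any $\psi$ with $\Delta(\psi)<\infty$ is finite on $I$, hence bounded on $\spt\mu$. It has an affine minorant, and \eqref{eq:J} gives $\int\psi\,d\nu\leq\int\psi\,d\mu+P+\Delta(\psi)$. So $\psi\in L^1(\nu)$.

In particular, if $\spt\mu\Subset I$ then $\dopt\in L^1(\nu)$, and \eqref{eq:rate} yields statement (c) of item \ref{it:iff}. As (b) clearly implies (c), two implications remain.

\medskip
\emph{We show that \textup{(a)} implies \textup{(b)}.}
Let $(\psi_n)_n\subseteq L^1(\nu)$ be normalised and dual optimising. Such sequences exist by (A) and item \ref{it:as}. Arguing along subsequences, we may assume $\sum_n\Delta(\psi_n)<\infty$, so that $\psi_n\to\dopt$ $\nu$ a.s.

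The convergence on $I$ is locally uniform \cite[Theorem 10.8]{Roc70}, so the restrictions of the $\psi_n$ to $\aff C$ have uniformly bounded subgradients at $m\in I$. Hence there is $c<\infty$ with
\begin{equation}\label{eq:lower}
\psi_n(y)\geq-c(1+|y|)\quad\text{for all $n$ and all }y\in C.
\end{equation}
Thus Fatou's lemma applies to $(\psi_n)_n$ under any probability on $C$ with finite first moment.

Since $x\in I_{\pi_x}$, Theorem \ref{thm:general} and \eqref{eq:same} show that $J_{\psi_n}\to J_{\dopt}$ $\mu$ a.e. By \eqref{eq:J}, these functions are dominated by $M(\pi_x)+\sum_nG_{\pi_x}(\psi_n)$, which is $\mu$-integrable. Therefore
\begin{equation}\label{eq:Jconv}
\int\psi_n\,d\nu-\int\psi_n\,d\mu\longrightarrow\int J_{\dopt}\,d\mu<\infty .
\end{equation}

By \eqref{eq:H} and Strassen's theorem \cite{St65}, there is a martingale kernel $(\kappa_x)_x$ from $\mu$ to $\nu_\varepsilon:=(1-\varepsilon)\nu+\varepsilon\delta_m$. Every convex $\psi\in L^1(\nu)$ satisfies
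\begin{equation}\label{eq:decomp}
\int\psi\,d\nu-\int\psi\,d\mu=\varepsilon\Big(\int\psi\,d\nu-\psi(m)\Big)+R(\psi),
\end{equation}
where
\[
R(\psi):=\int\Big(\int\psi\,d\kappa_x-\psi(x)\Big)\mu(dx)
\]
has a nonnegative integrand. As $\psi_n(m)\to\dopt(m)\in\bR$, \eqref{eq:Jconv} and \eqref{eq:decomp} give $\sup_n\int\psi_n\,d\nu<\infty$. By Fatou's lemma, $\dopt\in L^1(\nu)$. So \eqref{eq:decomp} holds for $\dopt$ as well, and by \eqref{eq:Jconv} its left side for $\psi_n$ converges to its left side for $\dopt$.

Now $\psi_n\to\dopt$ holds $\nu_\varepsilon$ a.s., hence $\kappa_x$ a.s.\ for $\mu$ a.e.\ $x$. It also holds $\mu$ a.s., because $\mu(I)=1$. Fatou's lemma, applied first under $\kappa_x$ and then under $\mu$, gives $\liminf_nR(\psi_n)\geq R(\dopt)$. Returning to \eqref{eq:decomp}, we find
\[
\limsup_n\int\psi_n\,d\nu\leq\int\dopt\,d\nu .
\]
Together with \eqref{eq:lower} and the $\nu$ a.s.\ convergence, this implies $\psi_n\to\dopt$ in $L^1(\nu)$ by Scheff\'e's lemma.

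\medskip
\emph{We show that \textup{(c)} implies \textup{(a)}.}
Suppose that (a) fails. Convex order can be tested on Lipschitz convex functions, so for each $n\geq2$ there is such a function $h_n$ with
\[
\int h_n\,d\mu>(1-n^{-2})\int h_n\,d\nu+n^{-2}h_n(m).
\]
Subtracting a supporting affine function, we may assume $h_n\geq0=h_n(m)$. The strict inequality and $\mu\leqc\nu$ force $\int h_n\,d\nu>0$. After scaling,
\[
\int h_n\,d\nu=n,\qquad\int h_n\,d\nu-\int h_n\,d\mu<1/n .
\]
Take $(\psi_n)_n$ from (A). By Lemma \ref{le:add}, $(\psi_n+h_n)_n\subseteq L^1(\nu)$ is dual optimising. Let $(\chi_n)_n$ be a normalised version of it. Jensen's inequality for $\psi_n$ gives $\int\chi_n\,d\nu-\chi_n(m)\geq n$. Since $\chi_n(m)$ converges, $\|\chi_n\|_\nu\to\infty$.

Suppose that $\|\chi_n-a_n\|_\nu$ were bounded for some affine $a_n$. Then $\lambda_n:=\|a_n\|_\nu\to\infty$. By finite dimensionality, a subsequence of $a_n/\lambda_n$ converges in $L^1(\nu)$ to a function of norm $1$. On the other hand, $\chi_n$ converges in $\nu$-measure to a finite limit, so
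\[
a_n/\lambda_n=\chi_n/\lambda_n-(\chi_n-a_n)/\lambda_n\to0\quad\text{in $\nu$-measure}.
\]
This contradiction shows that (c) fails.
\end{proof}

\section{Proofs of lemmas}\label{se:lemmas}

We deal first with Lemmas \ref{le:add} and \ref{le:glue}, and then with Lemma \ref{le:one}, which needs one more auxiliary result.

\begin{proof}[Proof of Lemma \ref{le:add}]
Jensen's inequality gives $\varphi^{\psi+h}\geq\varphi^\psi+h$. Hence $G_{\pi_x}(\psi+h)\leq G_{\pi_x}(\psi)+\int h\,d\pi_x-h(x)$, and we integrate using \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:glue}]
Let $B_0$ be the set of $x\in B$ for which $\pi_x\in\cP_2^x$ and \eqref{eq:bass} holds, and let $r:=\max_B|\zeta|$. For $x\in B$, the law of $\zeta(x)+Z$ has $\gamma$-density
\[
e^{\langle\zeta(x),z\rangle-|\zeta(x)|^2/2}\geq e^{-r|z|-r^2/2}.
\]
Let $\rho$ be the image of $e^{-r|z|-r^2/2}\gamma(dz)$ under $\nabla v$. Then $\rho\sim\nu$, and $\rho\leq\pi_x$ for all $x\in B_0$.

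Fix $x_0\in B_0$. The density of $\zeta(x)+Z$ with respect to the law of $\zeta(x_0)+Z$ has $L^2$ norm $e^{|\zeta(x)-\zeta(x_0)|^2/2}$. So, by Cauchy--Schwarz,
\[
\int|y|\,\pi_x(dy)\leq e^{2r^2}\Big(\int|y|^2\,\pi_{x_0}(dy)\Big)^{1/2},\qquad x\in B_0 .
\]
Since $\rho\sim\nu$, $\|\cdot\|_\rho$ is a norm on the finite dimensional space of affine functions on $\aff C$. Thus there is $c<\infty$ such that $|a(y)|\leq c\|a\|_\rho(1+|y|)$ on $C$ for all affine $a$. Consequently there is $\Lambda<\infty$ with
\[
\|a\|_{\pi_x}\leq\Lambda\|a\|_\rho\quad\text{for all affine $a$ and all }x\in B_0 .
\]

We may assume $\int_B[h]_{\pi_x}\,\mu(dx)<\infty$, so that $h\in L^1(\rho)$. Let the affine function $a_*$ minimise $\|h-a\|_\rho$. For every affine $a$ and $x\in B_0$ we have $\|a-a_*\|_\rho\leq2\|h-a\|_\rho\leq2\|h-a\|_{\pi_x}$, and therefore
\[
\|h-a_*\|_{\pi_x}\leq\|h-a\|_{\pi_x}+\Lambda\|a-a_*\|_\rho\leq(1+2\Lambda)\|h-a\|_{\pi_x}.
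\]
Taking the infimum over $a$ and integrating over $B$ gives the claim with $K_0=1+2\Lambda$.
\end{proof}

The next lemma removes the barycentre constraint in $\varphi^\psi$ by means of a Lagrange multiplier. It is a version of the formula $\varphi^\psi=(\psi^**\gamma)^*$ of \cite{BBST23} that needs no semicontinuity.

\begin{lemma}\label{le:mult}
Let $p\in\cP_2^x$, and let $\psi$ be convex and finite at $x$, with $G:=G_p(\psi)<\infty$. There is $b\in\bR^d$ with the following property. For any $c\in\bR$, let $\chi:=\psi-\langle b,\cdot\rangle-c$ on $C_p$ and $\chi:=\infty$ elsewhere. Then $\chi\in L^1(p)$ and
\begin{equation}\label{eq:mult}
\bE\big[\langle W,Y\rangle-\chi(Y)\big]\leq M(p)-\int\chi\,dp+G
\end{equation}
for every pair of random vectors $(W,Y)$ with $W\sim\gamma$ and $Y\in L^2$.
\end{lemma}

\begin{proof}
As $G<\infty$, we have $\psi\in L^1(p)$ and $\varphi^\psi(x)>-\infty$. In particular $\psi$ is finite on $I_p$. Let $\tilde\psi$ equal $\psi$ on $C_p$ and $\infty$ elsewhere, and put $\tilde\varphi:=\varphi^{\tilde\psi}\geq\varphi^\psi$.

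Mixing couplings shows that $M$ is concave on $\cP_2$, so $\tilde\varphi:\bR^d\to[-\infty,\infty]$ is convex. We have $\tilde\varphi\leq\psi<\infty$ on $I_p$. We also have $\tilde\varphi=\infty$ off $C_p$, since a measure with barycentre outside $C_p$ charges the complement of $C_p$. So $x\in I_p$ lies in the relative interior of $\{\tilde\varphi<\infty\}$, and $\tilde\varphi(x)$ is finite. By \cite[Theorems 7.2 and 23.4]{Roc70}, $\tilde\varphi$ is proper and has a subgradient $b$ at $x$.

For any $x'\in\bR^d$ and $q\in\cP_2^{x'}$ it follows that
\begin{align*}
\int\chi\,dq-M(q)&\geq\tilde\varphi(x')-\langle b,x'\rangle-c\\
&\geq\varphi^\psi(x)-\langle b,x\rangle-c=\int\chi\,dp-M(p)-G .
\end{align*}
Take $q=\Law(Y)$ and use $\bE\langle W,Y\rangle\leq M(q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:one}]
Write $T:=\nabla v_p$ and $M:=M(p)$. If $\xi$ is a subgradient of $v_p$ at $0$, then $\langle\xi,z\rangle\leq v_p(z)\leq\langle z,T(z)\rangle$ a.e., so $v_p\in L^1(\gamma)$. Fenchel's equality $\psi_p(T(z))=\langle z,T(z)\rangle-v_p(z)$ now gives $\psi_p\in L^1(p)$.

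\medskip
\emph{We begin with item \ref{it:one1}.}
We may assume $G:=G_p(\psi)<\infty$. Take $\chi$ from Lemma \ref{le:mult}, with $c$ chosen so that
\[
g:=(\psi_p-\chi)\circ T\in L^1(\gamma)
\]
has mean zero. Let $\beta(w,z):=v_p(w)-v_p(z)-\langle w-z,T(z)\rangle\geq0$. By Fenchel's equality, for a.e.\ $z$ and all $w$,
\begin{equation}\label{eq:id}
\langle w,T(z)\rangle-\chi(T(z))=v_p(w)+g(z)-\beta(w,z).
\end{equation}
Taking $w=z$ and integrating, we see that \eqref{eq:mult} reads
\begin{equation}\label{eq:mult2}
\bE\big[\langle W,Y\rangle-\chi(Y)\big]\leq\bE\big[v_p(W)+g(W)\big]+G .
\end{equation}

Let $Z,Z'$ be independent with law $\gamma$, let $\theta\in\bR$, and put $W:=Z\cos\theta+Z'\sin\theta\sim\gamma$. Then
\[
\bE\beta(W,Z)=\bE\langle Z-W,T(Z)\rangle=(1-\cos\theta)M\leq\theta^2M/2 .
\]
Let $A:=\{g(Z)>g(W)\}$, and define $Y:=T(Z)$ on $A$ and $Y:=T(W)$ on $A^c$. By \eqref{eq:id}, for this choice \eqref{eq:mult2} becomes
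\[
\bE\big[\big(g(Z)-g(W)-\beta(W,Z)\big)1_A\big]\leq G .
\]
Since $g(Z)-g(W)$ has mean zero, we conclude that
\begin{equation}\label{eq:step}
\bE|g(Z)-g(W)|=2\,\bE\big(g(Z)-g(W)\big)^+\leq2G+\theta^2M .
\end{equation}

We now rotate $Z$ into $Z'$ in small steps, a discrete form of the Maurey--Pisier argument for Gaussian concentration \cite{Pi86}. Let $N\geq1$ be an integer and let $N\theta$ be a right angle, so that $\theta^2\leq5/(2N^2)$. Put $Z_k:=Z\cos k\theta+Z'\sin k\theta$. Then $Z_0=Z$, $Z_N=Z'$, and each pair $(Z_k,Z_{k+1})$ has the law of $(Z,W)$. By Jensen's inequality and \eqref{eq:step},
\[
\|\chi-\psi_p\|_p=\bE|g(Z)|\leq\bE|g(Z)-g(Z')|\leq2NG+\frac{5M}{2N}.
\]
If $G=0$, let $N\to\infty$. Otherwise take for $N$ the smallest integer strictly greater than $\sqrt{5M/(4G)}$. In both cases
\begin{equation}\label{eq:chi}
\|\chi-\psi_p\|_p\leq2G+2\sqrt{5MG}\leq2G+5\sqrt{MG}.
\end{equation}
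On $C_p$, the functions $\chi$ and $\psi$ differ by an affine function, so item \ref{it:one1} follows.

\medskip
\emph{We turn to item \ref{it:one2}.}
Let $G_n,\chi_n,g_n$ correspond to $\psi_n$ as above, so that $\chi_n=\psi_n-a_n$ on $C_p$ with $a_n$ affine. By \eqref{eq:chi}, $\chi_n\to\psi_p$ in $L^1(p)$, that is, $g_n\to0$ in $L^1(\gamma)$.

Let $u_n:=\chi_n^*$. The graph of $\chi_n$ over its domain is separable, so $u_n=\sup_j(\langle\cdot,y_j\rangle-\chi_n(y_j))$ for some sequence $(y_j)_j$ in $\dom\chi_n$. Apply \eqref{eq:mult2} with $Y$ maximising $\langle W,y\rangle-\chi_n(y)$ over $y\in\{y_1,\dots,y_k\}$, and let $k\to\infty$. Monotone convergence gives $\int u_n\,d\gamma\leq\int(v_p+g_n)\,d\gamma+G_n$. On the other hand, \eqref{eq:id} with $w=z$ gives $u_n\geq v_p+g_n$ a.e. Thus
\[
r_n:=u_n-v_p-g_n\geq0,\qquad\int r_n\,d\gamma\leq G_n .
\]
Since $\sum_nG_n<\infty$, we get $r_n\to0$ a.e.\ and in $L^1(\gamma)$. Hence $u_n\to v_p$ in $L^1(\gamma)$.

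The convex functions $u_n$ are finite a.e., hence everywhere. Every subsequence has a further subsequence converging to $v_p$ on a dense set, hence locally uniformly \cite[Theorem 10.8]{Roc70}. So the whole sequence $(u_n)_n$ converges to $v_p$ locally uniformly. It follows that $g_n=u_n-v_p-r_n\to0$ a.e., which means that $\chi_n\to\psi_p$ $p$ a.s.

Finally, fix $y\in I_p$ and let $V$ be the linear span of $C_p-y$. The concave functions
\[
f_n(z):=\langle z,y\rangle-u_n(z)=\inf_{y'\in C_p}\big(\langle z,y-y'\rangle+\chi_n(y')\big)
\]
depend only on the projection of $z$ onto $V$. So does their locally uniform limit $f:=\langle\cdot,y\rangle-v_p$, and thus $\sup_Vf=\psi_p(y)$. Since $y$ lies in the relative interior of $\dom\chi_n$, we also have $\sup_Vf_n=\chi_n^{**}(y)=\chi_n(y)$.

As $\psi_p$ is finite on $I_p$, it is bounded above by some $L$ on a closed ball of radius $r>0$ around $y$ in $y+V$. Fenchel's inequality at the point $y+rz/|z|$ gives $f(z)\leq L-r|z|$ for $z\in V\setminus\{0\}$. So there is a ball in $V$, centred at $0$, on whose boundary $f<f(0)$ and, for large $n$, $f_n<f_n(0)$. By concavity the suprema can be taken over this ball, where the convergence is uniform. Hence $\chi_n(y)\to\psi_p(y)$.
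\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}

The first three examples have $\nu=\mu*\gamma$. Such a pair is irreducible, because $\gamma_x:=\Law(x+Z)$ is a martingale kernel with $\gamma_x\sim\nu$. Let $Q(y):=|y|^2/2$ and $\lambda>0$. If $Y\in L^2$ has mean $x$, then
\[
\bE\big[\lambda Q(Y)-\langle Y,Z\rangle\big]=\lambda Q(x)-\frac d{2\lambda}+\lambda\,\bE\,Q(Y-x-Z/\lambda).
\]
So $\varphi^{\lambda Q}=\lambda Q-d/(2\lambda)$ and $\cD(\lambda Q)=(\lambda+1/\lambda)d/2$. As $M(\gamma_x)=d$, we get $d\leq P\leq\cD(Q)=d$. Hence
\begin{equation}\label{eq:gauss}
\pi_x=\gamma_x,\qquad\dopt=Q\in L^1(\nu),\qquad\Delta(\lambda Q)=\frac{d(\lambda-1)^2}{2\lambda}.
\end{equation}
For $d=1$ we also note that
\begin{equation}\label{eq:cdiff}
c_\nu(k)-c_\mu(k)=\int\bE\big(Z-|x-k|\big)^+\,\mu(dx).
\end{equation}

\begin{proof}[Proof of item \ref{ex:rate}]
For $\psi=\lambda Q$, the left sides of \eqref{eq:main} and \eqref{eq:rate} are fixed positive multiples of $|\lambda-1|$. By \eqref{eq:gauss}, this is of exact order $\sqrt{\Delta(\psi)}$ as $\lambda\to1$, and of exact order $\Delta(\psi)$ as $\lambda\to\infty$.
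\end{proof}

\begin{proof}[Proof of item \ref{ex:fail}]
Let $\mu$ have density proportional to $(1+x^2)^{-2}$. As $k\to\infty$, $c_\mu(k)$ is of exact order $k^{-2}$. Splitting the integral in \eqref{eq:cdiff} at $|x-k|=k/2$ shows that $c_\nu(k)-c_\mu(k)=O(k^{-4})$. So \eqref{eq:calls} fails for every $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of item \ref{ex:slow}]
Let $\sigma(dt):=\frac12e^{-|t|}dt$, $r_n:=4^n$ and $x_n:=(r_n,r_n)$. Put
\[
\mu_1:=\sigma\otimes\delta_0,\qquad\mu_2:=\delta_0\otimes\sigma,\qquad\mu_3:=\sum_{n\geq1}p_n(\delta_{x_n}+\delta_{-x_n}),
\]
where $p_n$ is proportional to $e^{-3r_n}$ and $\mu_3$ has mass one. Let $\mu:=(\mu_1+\mu_2+\mu_3)/3$, $\nu:=\mu*\gamma$ and $\nu_i:=\mu_i*\gamma$. Here $m=0$.

\medskip
\emph{We check \eqref{eq:H}.}
It suffices to test it on Lipschitz convex $h\geq0$ with $h(0)=0$. Let $\sigma'$ be the convolution of $\sigma$ with the standard Gaussian law on $\bR$. We have $c_\sigma(k)=\frac12e^{-|k|}$. Since $e^{-|k+t|}\geq e^{-|k|}e^{-|t|}$, \eqref{eq:cdiff} shows that $c_{\sigma'}-c_\sigma$ is at least a positive multiple of $c_\sigma$. So $(\sigma,\sigma')$ satisfies \eqref{eq:calls} for some $\varepsilon_0>0$. With Jensen's inequality in the other coordinate, this gives
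\[
\int h\,d\mu_i\leq(1-\varepsilon_0)\int h\,d\nu_i,\qquad i=1,2 .
\]

The function $H:=h*\gamma\geq0$ is convex, and $\int H\,d\mu_i=\int h\,d\nu_i$. For $t\geq2r>0$ we have $H(2r,0)\leq H(0)+H(t,0)$, and $H(0)\leq\int H\,d\mu_1$. Averaging over $t\in[2r,\infty)$ under $\sigma$ gives $H(2r,0)\leq3e^{2r}\int H\,d\mu_1$. The same argument applies on the other three half-axes. As $x_n$ is the midpoint of $(2r_n,0)$ and $(0,2r_n)$,
\[
\int h\,d\nu_3\leq K_1\int h\,d(\nu_1+\nu_2),\qquad K_1:=3\sum_np_ne^{2r_n}<\infty .
\]
Using also $\mu_3\leqc\nu_3$, we obtain
\[
\int h\,d\nu-\int h\,d\mu\geq\frac{\varepsilon_0}3\int h\,d(\nu_1+\nu_2)\geq\frac{\varepsilon_0}{1+K_1}\int h\,d\nu ,
\]
which is \eqref{eq:H}.

\medskip
\emph{We construct the sequence.}
Fix a smooth $\eta:\bR^2\to[0,1]$ with $\eta(y)=1$ for $|y|\leq1$ and $\eta(y)=0$ for $|y|\geq2$. Put $s_n:=r_n/4$, $h_n:=\eta((\cdot-x_n)/s_n)$ and $\psi_n:=Q+h_n$. The Hessian of $h_n$ tends to $0$ uniformly, so $\psi_n$ is convex for large $n$, and we keep only such $n$.

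Fenchel's inequality at the point $x+Z$ gives $\varphi^{\psi_n}(x)\geq|x|^2-\int\psi_n^*\,d\gamma_x$. Hence
\[
\Delta(\psi_n)\leq\int\big(\psi_n(y)+\psi_n^*(y)-|y|^2\big)\,\nu(dy).
\]
The integrand is at most $1$, because $Q\leq\psi_n\leq Q+1$. It vanishes wherever $\nabla\psi_n(y)=y$, in particular outside the annulus $\{s_n\leq|y-x_n|\leq2s_n\}$. All points of $\spt\mu$ other than $x_n$ are at distance at least $r_n$ from $x_n$, so this annulus is at distance at least $s_n$ from $\spt\mu$. Thus
\[
\Delta(\psi_n)\leq\bP(|Z|\geq s_n)=e^{-r_n^2/32}.
\]

On the other hand, $h_n$ vanishes on the unit disc $U$. By equivalence of norms there is $K_2<\infty$ such that $\|a\|_\nu\leq K_2\int_U|a|\,d\nu\leq K_2\|h_n-a\|_\nu$ for all affine $a$. Therefore
\[
(1+K_2)[h_n]_\nu\geq\|h_n\|_\nu\geq\tfrac13p_n\bP(|Z|\leq1).
\]
So $[\psi_n-\dopt]_\nu$ is at least a positive multiple of $e^{-3r_n}$, and the claim follows.
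\end{proof}

\begin{proof}[Proof of item \ref{ex:as}]
Here $\pi_0=\nu$ and $v_\nu(z)=|z|$, so $\dopt$ is $0$ on the closed unit disc and $\infty$ outside. Lay closed arcs $A_n$ with $\nu(A_n)=t_n/2$ end to end around the circle. Since $\sum_nt_n=\infty$, each point of the circle belongs to infinitely many of them. Let $e_n$ be the midpoint of $A_n$ and $\theta_n$ the angle that $A_n$ subtends, and set
\[
h_n(y):=\frac{(\langle y,e_n\rangle-\cos\theta_n)^+}{1-\cos\theta_n},\qquad\psi_n:=\dopt+h_n .
\]
On the circle, $h_n$ is at most $1$ and vanishes outside an arc of measure $t_n$. So $\Delta(\psi_n)\leq t_n$ by Lemma \ref{le:add}. As $\theta_n\to0$, for $|y|<1$ we have $h_n(y)=0$ eventually, so the sequence is normalised. However, $1-\cos\theta_n\geq2(1-\cos(\theta_n/2))$ shows that $h_n\geq1/2$ on $A_n$. Hence $\limsup_n\psi_n\geq1/2$ on the whole circle, where $\dopt=0$.
\end{proof}

\end{document}
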